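# Nonlinear PIDEs and FBSDEs coupled through their jumps: the critical order is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forward-backward stochastic differential equations with jumps (FBSDEJs) in which the backward component determines the sizes of the forward jumps. The data are bounded and Lipschitz, the diffusion may vanish, and the coupled jumps are nondegenerate of order $\alpha\in(0,1)$. No smallness or monotonicity is assumed. We prove that such systems are all well posed on every time interval if and only if $\alpha>1/4$. In that range the Markovian iteration converges, and the mean square error of the deep FBSDE method is bounded by a multiple of the step size plus the loss. For $\alpha\le1/4$ uniqueness can fail. If the driver does not involve the martingale integrands, a Hölder continuous weak solution still exists, and the supremum of the Hölder exponents that can be guaranteed is $(1-\sqrt{1-4\alpha})/2$.

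**Key words.** parabolic integro-differential equations, forward-backward stochastic differential equations with jumps, global well-posedness, deep learning, error estimates

**AMS subject classifications.** 60H10, 60H30, 35R09, 35B65, 65C30

## 1. Introduction

Our aim is to decide when weak coupling conditions can be removed from the theory of FBSDEJs whose jump sizes depend on the solution. These systems represent parabolic integro-differential equations (PIDEs) with the nonlocal term
$$\int\big[u\big(t,x+\beta(t,x,u(t,x),e)\big)-u(t,x)\big]\lambda(de),\tag{1.1}$$
in which the unknown is composed with itself.

Coupled forward-backward systems arise in stochastic control and finance. They are solvable on short intervals [2, 17] and under monotonicity conditions [24]. Without jumps, a uniformly elliptic diffusion gives solvability on every interval [18, 8]. Shamarova and Sá Pereira [21] obtained a version with jumps, for an elliptic diffusion and smooth coefficients. For Lévy noise multiplied by a solution-dependent coefficient, Zhang [25] constructed local solutions, and he obtained global ones for additive noise of order greater than one. Below order one, a solution-dependent drift can produce shocks [1, 15]. There is a regularity theory for equations in which the solution only multiplies a fractional Laplacian [22], but (1.1) does not generally reduce to that form.

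The numerical theory has similar restrictions. The Markovian iteration of Bender and Zhang [5], and the analysis by Han and Long [13] of the deep BSDE method [9], require a short horizon, weak coupling or strong monotonicity. Wang, Wang, Li, Gao and Fu [23] extended both to equations containing (1.1), under conditions of the same kind. More recent error estimates use monotonicity [10], or concern elliptic problems without jumps that have a smooth solution [4].

To our knowledge, it has not been determined whether jumps of finite variation can by themselves prevent the singularities that (1.1) creates. We show that they can, and that the critical order is $1/4$. The number has a short explanation. If $u$ is $\gamma$-Hölder, the composition in (1.1) is only $\gamma^2$-Hölder, and noise of order $\alpha$ restores $\alpha$ derivatives. The map
$$\gamma\mapsto\gamma^2+\alpha$$
has no fixed point exactly when $\alpha>1/4$. Otherwise its smaller fixed point is the limit of regularity.

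The main difficulty is to start this iteration. For diffusions one uses the Krylov–Safonov theorem. Here the jump measures may be singular, the diffusion may degenerate, and Krylov-type estimates can fail for measurable nonlocal coefficients [14]. We use instead the bounded expected quadratic variation of the backward component. It makes the forward coefficients regular in time on average, whatever the regularity of $u$. We combine this with the freezing method of Fournier and Printems [11] and Debussche and Fournier [7]. We also select a scale of small energy by means of a convex function, a device known from elliptic systems [12].

Section 2 describes the equations and the algorithms, and Section 3 states the results. Sections 4 and 5 contain the a priori estimates. Section 6 deduces solvability and the error bounds. Section 7 gives two examples that prove sharpness, and Section 8 closes with remarks.

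## 2. Nonlinear PIDEs, coupled FBSDEJs and their approximation

### 2.1. The equations

Let $W$ be a $d$-dimensional Brownian motion. Let $\mu$ be an independent Poisson random measure on $\mathbb R_+\times E$ with intensity $dt\,\lambda(de)$ and compensated measure $\tilde\mu$. Here $E$ is a Borel subset of a Euclidean space and $\lambda$ is $\sigma$-finite. We use the augmented filtration generated by $W$, $\mu$ and an independent $\sigma$-field $\mathcal F_0$. The norm of $L^2(\lambda)$ is written $\|\cdot\|$.

Split $E$ into a set $E_0$ of uncoupled marks and a set $E_1$ of coupled marks. Put $\hat\mu=\tilde\mu$ on $E_0$ and $\hat\mu=\mu$ on $E_1$. For $\xi\in L^2(\mathcal F_t)$ consider
$$\begin{aligned}
X_s&=\xi+\int_t^s b(r,X_r)dr+\int_t^s\sigma(r,X_r)dW_r+\int_t^s\!\!\int_E\beta(r,X_{r-},Y_{r-},e)\hat\mu(de,dr),\\
Y_s&=g(X_T)+\int_s^Tf(r,X_r,Y_r,Z_r,U_r)dr-\int_s^TZ_rdW_r-\int_s^T\!\!\int_EU_r(e)\tilde\mu(de,dr).
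\end{aligned}\tag{2.1}$$
Here $X$ takes values in $\mathbb R^d$, $Y$ takes values in $\mathbb R^m$, and $\beta(t,x,y,e)$ is independent of $y$ for $e\in E_0$. Thus $Y$ acts on $X$ only through the sizes of the jumps with marks in $E_1$. In the fully compensated form of [23], the drift is $\bar b=b+\int_{E_1}\beta\,d\lambda$.

A solution is a quadruple $\Pi=(X,Y,Z,U)$, with $X,Y$ adapted and càdlàg and $Z,U$ predictable, such that
$$\|\Pi\|_{[t,T]}^2:=\mathbb E\Big[\sup_{[t,T]}(|X|^2+|Y|^2)+\int_t^T(|Z|^2+\|U\|^2)dr\Big]<\infty .$$

Following [19], a *Lipschitz decoupling field* on $[t_0,T]$ is a continuous function $u$, Lipschitz in $x$ uniformly in $t$, such that for all $t\ge t_0$ and all $\xi$ the system (2.1) has a solution with $Y_s=u(s,X_s)$. If $u$ is smooth, Itô's formula gives the PIDE
$$\partial_tu+\mathcal L^uu+f\big(t,x,u,\nabla u\,\sigma,\ u(t,x+\beta(t,x,u,\cdot))-u\big)=0,\qquad u(T,\cdot)=g,$$
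where, with $\beta=\beta(t,x,u(t,x),e)$,
$$\mathcal L^u\varphi=\tfrac12{\rm Tr}(\sigma\sigma^{\mathsf T}\nabla^2\varphi)+b\cdot\nabla\varphi+\int_E\big[\varphi(x+\beta)-\varphi(x)-1_{E_0}\,\beta\cdot\nabla\varphi(x)\big]d\lambda .$$

When $f=f(t,x,y)$ we also use a weaker notion. A bounded continuous $u$ with $u(T,\cdot)=g$ is a *weak decoupling field* if the following holds for each starting point $(t,x)$. The forward equation with $Y_s=u(s,X_s)$ has a weak solution for which $Y_s+\int_t^sf(r,X_r,Y_r)dr$ is a martingale in the filtration of $X$.

### 2.2. The deep FBSDE scheme and the Markovian iteration

On a grid $0=t_0<\dots<t_N=T$ of mesh $h$, the scheme of [23], with the driver evaluated at the left endpoint, is given by $X_0^\pi=\xi$ and
$$\begin{aligned}
X^\pi_{n+1}&=X_n^\pi+b(t_n,X_n^\pi)\Delta t_n+\sigma(t_n,X_n^\pi)\Delta W_n+\int_E\beta(t_n,X_n^\pi,Y_n^\pi,e)\hat\mu(de,(t_n,t_{n+1}]),\\
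Y^\pi_{n+1}&=Y_n^\pi-f(t_n,X_n^\pi,Y_n^\pi,Z_n^\pi,U_n^\pi)\Delta t_n+Z_n^\pi\Delta W_n+\int_EU_n^\pi(e)\tilde\mu(de,(t_n,t_{n+1}]).
\end{aligned}\tag{2.2}$$
Neural networks supply $Y_0^\pi$, $Z_n^\pi$ and $U_n^\pi$, and are trained on the loss $\mathbb E|g(X_N^\pi)-Y_N^\pi|^2$. We require only that these inputs be adapted and square integrable.

The Markovian iteration, in continuous time, starts from $u_0=0$. Given $u_{k-1}$, replace $Y_r$ by $u_{k-1}(r,X_r)$ in the forward equation. The resulting decoupled system has a Lipschitz decoupling field [3], which is $u_k$.

## 3. Assumptions and main results

Write $\theta=(t,x,y)$ and $\mathsf d(\theta,\theta')=|t-t'|^{1/2}+|x-x'|+|y-y'|$.

**Assumption 1.** There are $K\ge1$ and a measurable $\rho:E\to(0,\infty)$ with $\int_E\rho^2d\lambda\le K$ such that:

1. $b$, $\sigma$, $g$ and $f(\cdot,\cdot,0,0,0)$ are bounded by $K$.
2. $b$, $\sigma$ and $g$ are $K$-Lipschitz for $\mathsf d$, and $f$ is $K$-Lipschitz for $\mathsf d+|z-z'|+\|U-U'\|$.
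3. $|\beta(\theta,e)|\le\rho(e)$ and $|\beta(\theta,e)-\beta(\theta',e)|\le\rho(e)\,\mathsf d(\theta,\theta')$.

**Assumption 2** (coupled jumps of order $\alpha$). There is $\alpha\in(0,1)$ such that, for all $r\in(0,1]$, all $\theta$ and all unit vectors $n$,
$$\int_{E_1}\min(\rho,r)\,d\lambda\le Kr^{1-\alpha},\qquad \int_{E_1\cap\{\rho\le r\}}(n\cdot\beta(\theta,e))^+\lambda(de)\ge K^{-1}r^{1-\alpha}.$$

For example, take $\beta=A(\theta)e$ on $E_1$, with $A$ bounded, Lipschitz and boundedly invertible. Let $\lambda|_{E_1}$ be the Lévy measure of $d$ independent two-sided tempered stable processes of index $\alpha$. Further coupled jumps of order at most $\alpha$ may be added. Neither a density nor symmetry is required, and $\sigma=0$ and $E_0=\emptyset$ are allowed.

Unless stated otherwise, constants $C$ depend only on $K,\alpha,d,T$.

**Theorem 3.1** (Global well-posedness). *Let Assumptions 1 and 2 hold with $\alpha>1/4$, and let $T>0$ be arbitrary. Then (2.1) has exactly one solution for each $(t,\xi)$. It has a Lipschitz decoupling field on $[0,T]$, and*
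$$|u(t,x)-u(t',x')|\le C\big(|t-t'|^{1/2}+|x-x'|\big).\tag{3.1}$$

**Theorem 3.2** (At and below the critical order). *Let $0<\alpha\le1/4$ and $\gamma_\alpha=(1-\sqrt{1-4\alpha})/2$.*

*(i) Under Assumptions 1 and 2, with $f=f(t,x,y)$, there is a weak decoupling field on $[0,T]$ that is $\gamma$-Hölder in $x$, uniformly in $t$, for every $\gamma<\gamma_\alpha$.*

*(ii) Let $L$ be the symmetric pure jump Lévy process with Lévy measure $1_{|e|\le1}|e|^{-1-\alpha}de$. Let $N$ be an independent Poisson process of rate $\Lambda$. For suitable $T,\Lambda,k>0$, the system*
$$dX_s=dL_s+Y_{s-}\,dN_s,\qquad Y_s=\mathbb E[\tanh(kX_T)\mid\mathcal F_s]\tag{3.2}$$
*has exactly one weak decoupling field. It satisfies $u(0,x)-u(0,0)\ge cx^{\gamma_\alpha}$ on $[0,1]$ for some $c>0$.*

*(iii) There are data satisfying Assumptions 1 and 2, with $d=1$ and $m=2$, for which (2.1) has two solutions with $X_0=0$ and different values of $Y_0$.*

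**Theorem 3.3** (Error estimates). *Under the hypotheses of Theorem 3.1, the Markovian iteration satisfies $\sup|u_k-u|^2\le C^{k+1}/k!$. There is $h_0>0$, independent of the networks, such that for $h\le h_0$*
$$\begin{aligned}
&\max_n\sup_{t_n\le t\le t_{n+1}}\mathbb E\big(|X_t-X_n^\pi|^2+|Y_t-Y_n^\pi|^2\big)+\sum_n\int_{t_n}^{t_{n+1}}\mathbb E\big(|Z_t-Z_n^\pi|^2+\|U_t-U_n^\pi\|^2\big)dt\\
&\qquad\le C\big(h+\mathbb E|g(X_N^\pi)-Y_N^\pi|^2\big).
\end{aligned}\tag{3.3}$$

For the class (2.1), this gives the estimate of [23, Theorem 3.1] without any of its five alternative coupling conditions.

We record the standard local theory in the form we need; compare [2, 8, 17]. An *approximate solution* $\Pi'$ is a quadruple of finite norm that satisfies the compensated differential form of (2.1), with predictable errors added to $\bar b,\sigma,\beta,f$. Its *defect* is
$$\mathcal D=\mathbb E\int\big(|\epsilon^b|^2+|\epsilon^\sigma|^2+\|\epsilon^\beta\|^2+|\epsilon^f|^2\big)dr.$$

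**Lemma 3.4.** *(i) There is $M=M(K,T)$ such that, for any forward process, the solution of the backward equation satisfies $|Y|\le M$ and $\mathbb E\int_t^T(|Z|^2+\|U\|^2)dr\le M^2$.*

*(ii) For each $H$ there is $\delta(H)\in(0,1]$ with the following property. Let $G$ be bounded and $H$-Lipschitz, and let $t'-t\le\delta(H)$. Then the system on $[t,t']$ with $X_t=\xi$ and $Y_{t'}=G(X_{t'})$ has a unique solution $\Pi$ and a $C_H$-Lipschitz decoupling field. Every approximate solution satisfies*
$$\|\Pi'-\Pi\|^2_{[t,t']}\le C_H\big(\mathbb E|X'_t-\xi|^2+\mathbb E|Y'_{t'}-G(X'_{t'})|^2+\mathcal D\big).\tag{3.4}$$

*Proof.* For (i), apply Itô's formula to $e^{cs}|Y_s|^2$ with $c$ large and take conditional expectations.

For (ii), note that $\int_{E_1}\rho\,d\lambda\le2K$, so $\bar b$ is bounded and Lipschitz. Insert a process $\mathsf y$ in place of $Y$ in the forward equation, and then solve the backward equation. The usual $L^2$ estimates [3] give
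$$\mathbb E\sup|\Delta X|^2\le C(t'-t)\,\mathbb E\sup|\Delta\mathsf y|^2,\qquad \|\Delta\Pi\|_{[t,t']}^2\le C(1+H^2)\,\mathbb E\sup|\Delta X|^2 .$$
Hence $\mathsf y\mapsto Y$ is a contraction on short intervals. The same estimates with the error terms included give (3.4).

For $\xi=x$ the solution is independent of $\mathcal F_t$, so $u(t,x):=Y_t$ is deterministic. It is Lipschitz by (3.4). The identity $Y_t=u(t,\xi)$ extends from simple to general $\xi$, and uniqueness gives $Y_s=u(s,X_s)$. Continuity in time follows from
$$|u(t,x)-u(s,x)|\le\mathbb E|u(s,X_s)-u(s,x)|+\mathbb E\int_t^s|f|\,dr,\qquad \mathbb E|X_s-x|^2\le C(s-t).\tag{3.5}$$
∎

## 4. Estimates for the law of the forward process

Let $\mu_1$ be the restriction of $\mu$ to the marks in $E_1$. Write $\mathcal I_{t,s}(X)$ for the sum of the three uncoupled integrals in the forward equation, namely those of $b$, $\sigma$ and $\beta 1_{E_0}$. Let $\phi_{t,s}(x)$ solve $\phi_{t,s}=x+\mathcal I_{t,s}(\phi)$. For a point or predictable process $\theta$, put
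$$\mathcal J_{t,s}(\theta)=\int_t^s\!\!\int_{E_1}\beta(\theta_r,e)\mu(de,dr),\qquad S_{t,s}=\int_t^s\!\!\int_{E_1}\rho(e)\mu(de,dr).$$
Pathwise, $|\mathcal J_{t,s}(\theta)|\le S_{t,s}$ and $|\mathcal J_{t,s}(\theta)-\mathcal J_{t,s}(\theta')|\le S_{t,s}\sup_r\mathsf d(\theta_r,\theta_r')$.

**Lemma 4.1.** *Let $0<h\le1$, $R=h^{1/\alpha}$ and $S=S_{t,t+h}$.*

*(i) For all $r>0$, $\mathbb E\min(1,S/r)\le2K(R/r)^\alpha$. For every random variable $O\ge0$, $\mathbb E\min(1,OS/R)\le C(\mathbb EO^2)^{\alpha/4}$.*

*(ii) If $0<p\le\alpha/2$, then $\mathbb ES^p\le CR^p$. If $0<q<p\le2$ and $q\le\alpha$, then $\mathbb ES^p\le CR^q/(p-q)$.*

*(iii) Let $X,X'$ be adapted and càdlàg, and put $\mathcal R_s=\mathcal I_{t,s}(X')-\mathcal I_{t,s}(X)$. Suppose $|X'_s-X_s-\mathcal R_s|\le B$ on $[t,t+h]$, where $B$ is a function of $\mu_1$. Then $\mathbb E[\sup_s|\mathcal R_s|^2\mid\mu_1]\le ChB^2$.*

*Proof.* (i) By subadditivity, $\mathbb E\min(S,r)\le h\int_{E_1}\min(\rho,r)d\lambda\le2Khr^{1-\alpha}$. Consequently
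$$\mathbb E\min(1,OS/R)\le w^{-2}\mathbb EO^2+2Kw^\alpha\qquad(w>0).$$
Take $w=(\mathbb EO^2)^{1/4}$. The case $\mathbb EO^2\ge1$ is trivial.

(ii) Integrate the tail bound $P(S>r)\le2K\min(1,(R/r)^\alpha)$. For the second claim, bound this tail by $2K(R/r)^q$ for $r\le1$, and use $\mathbb E[S^p;S>1]\le\mathbb ES^2\le Ch$.

(iii) The processes $W$ and $\mu|_{E_0}$ are independent of $\mu_1$, so we may add $\sigma(\mu_1)$ to the filtration. Doob's inequality gives $a(s)\le C\int_t^s(B^2+a(r))dr$ for $a(s)=\mathbb E[\sup_{r\le s}|\mathcal R_r|^2\mid\mu_1]$. Apply Gronwall's lemma. ∎

Let $P_h^\theta$ be the law of $\mathcal J_{0,h}(\theta)$ for a fixed point $\theta$. We normalize total variation so that mutually singular probability measures have distance $2$.

**Lemma 4.2** (Frozen jumps). *There is $\kappa=\kappa(K,\alpha,d)>0$ such that, for all $0<h\le1$ and all $\theta,\theta',z$,*
$$\|\delta_z*P_h^\theta-P_h^\theta\|_{TV}\le C|z|h^{-1/\alpha},\qquad \|P_h^\theta-P_h^{\theta'}\|_{TV}\le\min\big\{C\,\mathsf d(\theta,\theta')^\alpha,\ 2-2\kappa\big\}.$$

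*Proof.* Put $R=h^{1/\alpha}$. Let $RV$ be the sum of the jumps whose marks satisfy $\rho\le R$. The other jumps are independent of $V$, and are absent with probability at least $e^{-K}$. The Lévy measure $\nu$ of $V$ lives on $\{0<|v|\le1\}$ and satisfies
$$\int\min(|v|,r)\,d\nu\le Kr^{1-\alpha},\qquad\int_{|v|\le r}(n\cdot v)^+d\nu\ge K^{-1}r^{1-\alpha}\qquad(r\le1,\ |n|=1).\tag{4.1}$$
Let $\mathcal V$ be the class of all such measures, and put $\psi_\nu(k)=\int(1-e^{ik\cdot v})d\nu$.

*Smoothness.* All derivatives of $\psi_\nu$ of positive order are bounded by $K$. Choose $\epsilon$ with $K\epsilon^{1-\alpha}=1/(2K)$. Then
$$\int_{\epsilon r<|v|\le r}|n\cdot v|\,d\nu\ge \frac{r^{1-\alpha}}{2K},\qquad\nu(|v|>\epsilon r)\le K(\epsilon r)^{-\alpha}.$$
By Cauchy–Schwarz, $\int_{|v|\le r}|n\cdot v|^2d\nu\ge cr^{2-\alpha}$. Taking $r=1/|k|$ gives ${\rm Re}\,\psi_\nu(k)\ge c|k|^\alpha$ for $|k|\ge1$. So the functions $e^{-\psi_\nu}$, and hence the corresponding densities $p_\nu$, form a bounded subset of the Schwartz space. This proves the first estimate.

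*Dependence on $\theta$.* We have
$$P_h^\theta-P_h^{\theta'}=(P_{h/2}^\theta-P_{h/2}^{\theta'})*(P_{h/2}^\theta+P_{h/2}^{\theta'}).$$
Realize the two laws in the first factor with the same $\mu$. The first estimate and Lemma 4.1(i) bound the total variation by $C\,\mathbb E\min(1,\mathsf d(\theta,\theta')S_{0,h}/R)\le C\mathsf d(\theta,\theta')^\alpha$.

*Overlap.* Fix $\nu\in\mathcal V$. Let $G$ be the closure of the set of finite sums of points of ${\rm supp}\,\nu$. The jumps of size at most $r$ have a sum of mean norm at most $Kr^{1-\alpha}$. Independently, the larger jumps can be approximately prescribed with positive probability. Hence $G\subset{\rm supp}\,p_\nu$.

Suppose $z\notin G$. Let $x$ be a nearest point of $G$, and put $n=(z-x)/|z-x|$. By (4.1) there are arbitrarily small nonzero $v\in{\rm supp}\,\nu$ with $n\cdot v\ge K^{-2}|v|$. Then $x+v\in G$ is nearer to $z$, a contradiction. So $\{p_\nu>0\}$ is open and dense, and $\int\min(p_\nu,p_{\nu'})>0$ for all $\nu,\nu'\in\mathcal V$.

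The class $\mathcal V$ is compact for weak convergence of the measures $|v|\nu(dv)$. Indeed, (4.1) excludes an atom at $0$ in the limit, and both inequalities then pass to the limit. Along a convergent sequence $\psi_\nu$ converges pointwise, so $p_\nu$ converges in $L^1$. The overlaps $\int\min(p_\nu,p_{\nu'})$ therefore have a positive minimum. Since $P_h^\theta\ge e^{-K}{\rm Law}(RV)$, the last bound follows. ∎

The next estimate uses no regularity of the decoupling field. For a solution of (2.1), set
$$\mathcal E(s',s)=\mathbb E\int_{s'}^s(1+|Z_r|^2+\|U_r\|^2)dr .$$

**Proposition 4.3.** *Let $\Pi$ solve (2.1) with deterministic $X_t=x$ and $Y_t=y$, and let $0<\tau\le\min(1,T-t)$. Denote by $\mathsf m_s$ the law of $X_s$, and by $\langle\cdot\rangle$ the average over $s\in[t+\tau/2,t+\tau]$. Put $Q_s={\rm Law}(\phi_{t,s}(x))*P_{s-t}^{(t,x,y)}$. Then*
$$\big\langle\|\mathsf m_s-Q_s\|_{TV}\big\rangle\le C\,\mathcal E(t,t+\tau)^{\alpha/4},\tag{4.2}$$
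$$\big\langle\|\delta_z*\mathsf m_s-\mathsf m_s\|_{TV}\big\rangle\le C\big(|z|\tau^{-1/\alpha}\big)^{\alpha^2/8}.\tag{4.3}$$

*Proof.* Fix $s$. Put $h_j=2^{-j}(s-t)$, $s_j=s-h_j$, $\theta_j=(s_j,X_{s_j},Y_{s_j})$ and $\Theta_r=(r,X_{r-},Y_{r-})$. Let $\mathsf m_s^j$ be the law of
$$X^j=\phi_{s_j,s}(X_{s_j})+\mathcal J_{s_j,s}(\theta_j).$$
Then $\mathsf m_s^0=Q_s$, and $X^j\to X_s$ in $L^2$. Let $O_j=\sup_{s_j\le r\le s}\mathsf d((r,X_r,Y_r),\theta_j)$. By (2.1), Lemma 3.4(i) and Doob's inequality,
$$\mathbb EO_j^2\le C\mathcal E(s_j,s).$$

Condition on $\mathcal F_{s_{j+1}}$, $W$ and $\mu|_{E_0}$. The conditional laws of $X^j$ and $X^{j+1}$ are translates of $P^{\theta_j}_{h_{j+1}}$ and $P^{\theta_{j+1}}_{h_{j+1}}$. Let $\hat X$ equal $X$ up to time $s_{j+1}$ and follow the uncoupled equation afterwards. The two translations differ by
$$\big[\mathcal J_{s_j,s_{j+1}}(\Theta)-\mathcal J_{s_j,s_{j+1}}(\theta_j)\big]+\big[\mathcal I_{s_j,s}(\hat X)-\mathcal I_{s_j,s}(\phi_{s_j,\cdot}(X_{s_j}))\big].$$
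With $S=S_{s_j,s_{j+1}}$, the first bracket has norm at most $O_jS$. By Lemma 4.1(iii) with $B=S$, the second has norm $O_j'S$, where $\mathbb EO_j'^2\le Ch_j\le C\mathcal E(s_j,s)$. Lemmas 4.2 and 4.1(i) now give
$$\|\mathsf m_s^j-\mathsf m_s^{j+1}\|_{TV}\le C\,\mathbb E\min\big(1,(O_j+O_j')Sh_{j+1}^{-1/\alpha}\big)+C\,\mathbb E\min(1,O_j^\alpha)\le C\mathcal E(s_j,s)^{\alpha/4}.$$

A given time $r$ lies in $[s_j,s]$ only if $r\le s\le r+2^{-j}\tau$. By Fubini's theorem, $\langle\mathcal E(s_j,s)\rangle\le2^{1-j}\mathcal E(t,t+\tau)$. Apply Jensen's inequality, sum the geometric series, and use the weak lower semicontinuity of total variation. This yields
$$\big\langle\|\mathsf m_s-\mathsf m_s^j\|_{TV}\big\rangle\le C\big(2^{-j}\mathcal E(t,t+\tau)\big)^{\alpha/4}.$$
The case $j=0$ is (4.2).

The measure $\mathsf m_s^j$ is a mixture of translates of laws $P^\theta_{h_j}$, and $\mathcal E(t,t+\tau)\le C$. So the left side of (4.3) is at most $C2^{-j\alpha/4}+C2^{j/\alpha}|z|\tau^{-1/\alpha}$. If $0<|z|\le\tau^{1/\alpha}$, choose $2^{j/\alpha}$ comparable to $(\tau^{1/\alpha}/|z|)^{1/2}$. For other $z$ there is nothing to prove. ∎

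## 5. Estimates for the decoupling field

Throughout this section $u$ is a Lipschitz decoupling field on some interval $[t_0,T]$, and $\alpha\in(0,1)$ is arbitrary. Put
$$\omega(r)=\sup\{|u(t,x)-u(t,x')|:\ t_0\le t\le T,\ |x-x'|\le r\}.$$
No constant below depends on $t_0$ or on the Lipschitz constant of $u$. Let $\delta_0=\delta(K)$. By Lemma 3.4, $|u|\le M$, and $u(t,\cdot)$ is $C$-Lipschitz for $t\ge T-\delta_0$.

### 5.1. A uniform modulus of continuity

**Proposition 5.1.** *For each $\eta>0$ there is $r_\eta>0$, depending only on $\eta,K,\alpha,d,T$, such that $\omega(r_\eta)\le\eta$.*

*Proof.* Fix $\epsilon\in(0,1)$ and define
$$\Psi(y,y')=|y-y'|^2+\epsilon(|y|^2+|y'|^2),\qquad\Sigma(r)=\sup_{t,\ |x-x'|\le r}\Psi(u(t,x),u(t,x')).$$
The function $\Sigma$ is nondecreasing and bounded by $6M^2$. Let $A$ be a large integer. At least one radius $r\in\{A^{-2},A^{-4},\dots,A^{-2A}\}$ satisfies
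$$\Sigma(A^2r)-\Sigma(r)\le6M^2/A.$$
Choose $t,x,x'$ with $|x-x'|\le r$ such that $y=u(t,x)$ and $y'=u(t,x')$ satisfy $\Psi(y,y')\ge\Sigma(r)-1/A$. We claim that $|y-y'|\to0$ as $A\to\infty$, uniformly in $u$. This is clear if $t\ge T-\delta_0$, so assume $t<T-\delta_0$.

Put $\tau=(Ar)^\alpha\le A^{-\alpha}$, which is at most $\delta_0$ for large $A$. Let $\Pi,\Pi'$ be the solutions started at $(t,x)$ and $(t,x')$. Let $\mathcal E,\mathcal E'$ be their values of $\mathcal E(t,t+\tau)$, and let $S=S_{t,t+\tau}$. Lemma 4.1(iii) with $B=r+2S$, followed by Lemma 4.1(i), gives
$$P(|X'_{t+\tau}-X_{t+\tau}|>A^2r)\le\mathbb E\min\Big(1,\frac{C(r+S)}{A^2r}\Big)\le CA^{-\alpha}.$$
Hence
$$\mathbb E\Psi(Y_{t+\tau},Y'_{t+\tau})\le\Sigma(A^2r)+CA^{-\alpha}\le\Psi(y,y')+CA^{-\alpha}.$$

On the other hand, $Y_{t+\tau}-y$ is a centred variable of second moment $\mathcal E-\tau$ plus a term of $L^2$ norm at most $C\tau^{1/2}$. The same holds for $Y'$. Since $\Psi$ is a quadratic form,
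$$\mathbb E\Psi(Y_{t+\tau},Y'_{t+\tau})\ge\Psi(y,y')+\epsilon(\mathcal E+\mathcal E')-C\tau^{1/2}.$$
Therefore $\mathcal E+\mathcal E'\le C\epsilon^{-1}A^{-\alpha/2}$.

Let $Q_s,Q_s'$ be as in Proposition 4.3. Since $\mathbb E|\phi_{t,s}(x)-\phi_{t,s}(x')|\le Cr$, Lemma 4.2 gives $\|Q_s-Q'_s\|_{TV}\le2-2\kappa+C/A$ for $s\in[t+\tau/2,t+\tau]$. For large $A$ the measure $\min(Q_s,Q_s')$ thus has mass at least $\kappa/2$. Integrating the triangle inequality against it, we obtain
$$\begin{aligned}
\tfrac\kappa2|y-y'|&\le\int|u(s,\cdot)-y|\,dQ_s+\int|u(s,\cdot)-y'|\,dQ_s'\\
&\le\mathbb E|Y_s-y|+\mathbb E|Y_s'-y'|+2M\big(\|\mathsf m_s-Q_s\|_{TV}+\|\mathsf m'_s-Q'_s\|_{TV}\big).
\end{aligned}$$
Average over $s$ and apply (4.2). This gives $|y-y'|\le C(\mathcal E+\mathcal E')^{\alpha/4}$, which proves the claim.

Finally,
$$\omega(A^{-2A})^2\le\Sigma(r)\le A^{-1}+|y-y'|^2+2\epsilon M^2.$$
Choose first $\epsilon$ and then $A$. ∎

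### 5.2. Second differences

**Lemma 5.2.** *There is a constant $\tau_0\in(0,\delta_0]$ with the following property. Suppose $\omega(r)\le Hr^\gamma$ for all $r>0$, where $H\ge1$ and $0<\gamma\le1$. Let $t\le T-\delta_0$, $\tau\le\tau_0$ and $0<l=|z|\le R=\tau^{1/\alpha}$. Put $w=2(l+\omega(l))$ and $S=S_{t,t+\tau}$. Then*
$$|u(t,x+z)+u(t,x-z)-2u(t,x)|\le CH\big[l^\gamma(l/R)^{\alpha^2/8}+\mathcal B\big],$$
*where*
$$\mathcal B=l^\gamma\tau^{\gamma/2}+w^\gamma\big(\mathbb ES^\gamma+(\tau\,\mathbb ES^{2\gamma})^{1/2}\big).$$

*Proof.* Let $\Pi,\Pi'$ start at $(t,x)$ and $(t,x+z)$, and write $\Delta$ for their difference. Define
$$\zeta=\inf\{s\ge t:|\Delta X_s-z|\ge l\}\wedge(t+\tau),\qquad D=\sup_{t\le s\le\zeta}|\Delta X_s-z|.$$
On $(t,\zeta]$ we have $|\Delta X_{s-}|\le2l$ and $|\Delta X_{s-}|+|\Delta Y_{s-}|\le w$. The coupled jumps therefore contribute at most $wS$ to $D$, including a possible jump at $\zeta$. The uncoupled integrals contribute a term of $L^2$ norm at most $C\tau^{1/2}l$. Hence
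$$\mathbb ED^p\le C\big(w^p\,\mathbb ES^p+\tau^{p/2}l^p\big),\qquad0<p\le2.\tag{5.1}$$

To control the driver, let $F=\mathbb E(\int_t^\zeta|\Delta f|dr)^2$ and $V=\mathbb E\int_t^\zeta(|\Delta Z|^2+\|\Delta U\|^2)dr$. The Lipschitz condition and the Itô isometry give
$$F\le3K^2\tau(w^2+V),\qquad V\le3\big(\mathbb E|\Delta Y_\zeta|^2+w^2+F\big).$$
Take $\tau_0\le1/(18K^2)$. Then $F\le C\tau(w^2+\mathbb E|\Delta Y_\zeta|^2)$. Since $w\le4Hl^\gamma$ and $|\Delta Y_\zeta|\le H(l+D)^\gamma$, (5.1) yields $F^{1/2}\le CH\mathcal B$.

Put $G_s(x')=u(s,x'+z)-u(s,x')$. For $s\in[t,t+\tau]$ we claim that
$$|\Delta Y_{s\wedge\zeta}-G_s(X_s)|\le3HD^\gamma .$$
If $s\le\zeta$, the left side is at most $\omega(|\Delta X_s-z|)\le HD^\gamma$. If $s>\zeta$, then $D\ge l$, and the left side is at most $H(2D)^\gamma+Hl^\gamma$.

Taking expectations in the backward equations on $[t,s\wedge\zeta]$, we conclude that
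$$|u(t,x+z)-u(t,x)-\mathbb EG_s(X_s)|\le CH\mathcal B.$$
The same argument with $-z$ gives
$$|u(t,x-z)-u(t,x)+\mathbb EG_s(X_s-z)|\le CH\mathcal B.$$
Finally, $|\mathbb EG_s(X_s)-\mathbb EG_s(X_s-z)|\le Hl^\gamma\|\delta_{-z}*\mathsf m_s-\mathsf m_s\|_{TV}$. Combine the three bounds, average over $s$, and use (4.3). ∎

### 5.3. Iteration of the Hölder exponent

We use Marchaud's inequality. Suppose $|F|\le M$ and $|F(x+z)+F(x-z)-2F(x)|\le B|z|^p$ for $|z|\le l_0\le1$, where $p>0$ and $p\ne1$. The modulus of continuity of $F$ satisfies $2\omega_F(l)\le\omega_F(2l)+Bl^p$ for $l\le l_0$. Dividing by $2l$ and iterating gives
$$\omega_F(l)\le C_pB\,l^{\min(p,1)}+2Ml/l_0,\qquad l>0.\tag{5.2}$$

**Theorem 5.3** (A priori estimate). *Let $\bar\gamma=1$ if $\alpha>1/4$, and let $\bar\gamma\in(\alpha/4,\gamma_\alpha)$ if $\alpha\le1/4$. Then, with $C$ depending also on $\bar\gamma$,*
$$|u(t,x)-u(t',x')|\le C\big(|t-t'|^{1/2}+|x-x'|\big)^{\bar\gamma}.$$

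*Proof.* *Step 1: the exponent $\gamma=\alpha/4$.* Let $H=\max(1,\sup_r\omega(r)/r^\gamma)$. This is finite because $u$ is bounded and Lipschitz. Apply Lemma 5.2 with $R=Al$, and use the first bound of Lemma 4.1(ii). For $t\le T-\delta_0$ and small $l$, the second differences are at most
$$CHl^\gamma\big[A^{-\alpha^2/8}+(Al)^{\alpha\gamma/2}+(Aw)^\gamma\big].$$
Choose $A$ large. By Proposition 5.1 we can then choose $l_0$, independently of $u$, so that for $l\le l_0$ this bound is at most $Hl^\gamma/(2C_\gamma)$, with $C_\gamma$ from (5.2). Combine (5.2) with $|u|\le M$ and the Lipschitz bound for $t\ge T-\delta_0$. The result is $H\le H/2+C$, so $H\le C$.

*Step 2: improving the exponent.* The function
$$\gamma^2+\min(\gamma,\alpha)-\gamma=\min\big\{\gamma^2,\ (\gamma-\tfrac12)^2+\alpha-\tfrac14\big\}$$
is positive on $[\alpha/4,\bar\gamma]$, by the choice of $\bar\gamma$. Denote its minimum there by $4\epsilon$, so that $4\epsilon\le\alpha^2/16$.

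Suppose $\omega(r)\le Cr^\gamma$ for some $\gamma\in[\alpha/4,\bar\gamma)$. Apply Lemma 5.2 with $R=l^{1-\epsilon}$ and $l$ small. Put $q=(1-\epsilon)\min(\gamma,\alpha)$. By Lemma 4.1(ii), each of $\mathbb ES^\gamma$, $\mathbb ES^{2\gamma}$ and $\tau$ is at most $CR^q$. Also $w^\gamma\le Cl^{\gamma^2}$. The second differences are therefore bounded by
$$C\big[l^{\gamma+\epsilon\alpha^2/8}+l^{\gamma+(1-\epsilon)\alpha\gamma/2}+l^{\gamma^2+(1-\epsilon)^2\min(\gamma,\alpha)}\big].$$
The last exponent is at least $\gamma+2\epsilon$. So the sum is at most $Cl^{\gamma+\eta}$ for any $0<\eta\le\epsilon\alpha^2/8$.

Fix such an $\eta$ with $\alpha/4+n\eta\ne1$ for all integers $n$. By (5.2), $\omega(r)\le Cr^{\min(\gamma+\eta,1)}$. Starting from Step 1, finitely many repetitions reach $\bar\gamma$. The estimate in time follows from (3.5) and Lemma 3.4(i). ∎

## 6. Solvability, convergence of Markovian iteration and error estimates

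**Proof of Theorem 3.1.** Lemma 3.4 gives a Lipschitz decoupling field near $T$. By Theorem 5.3, such a field on any interval $[t_0,T]$ has Lipschitz constant at most a number $H$ independent of $t_0$. Apply Lemma 3.4 with $G=u(t_0,\cdot)$ and concatenate solutions. This extends the field backwards by $\delta(H)$. After finitely many extensions we reach time $0$, and (3.1) holds.

Let $\Pi$ be the resulting solution from $(t,\xi)$, and let $\Pi'$ be any approximate solution with $X'_t=\xi$. We show that
$$\|\Pi'-\Pi\|^2_{[t,T]}\le C\big(\mathbb E|Y_T'-g(X_T')|^2+\mathcal D\big).\tag{6.1}$$
Take $t=T_0<\dots<T_J=T$ with mesh at most $\delta(H)$ and $J\le C$. Put $\eta_j=\mathbb E|Y'_{T_j}-u(T_j,X'_{T_j})|^2$. On $[T_j,T_{j+1}]$ use (3.4) with $G=u(T_{j+1},\cdot)$, first for the initial value $X'_{T_j}$ and then for $X_{T_j}$. This gives
$$\eta_j\le C(\eta_{j+1}+\mathcal D),\qquad\|\Pi'-\Pi\|^2_{[T_j,T_{j+1}]}\le C\big(\mathbb E|X'_{T_j}-X_{T_j}|^2+\eta_{j+1}+\mathcal D\big).$$
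Backward induction in the first inequality and forward induction in the second prove (6.1). Uniqueness is the case in which the right side vanishes. ∎

**Proof of Theorem 3.3.** Put $e_k(t)=\sup_x|u_k(t,x)-u(t,x)|^2$. The solution from $(t,x)$ of the $k$th decoupled system is an approximate solution of (2.1) with the exact terminal condition. Its defect is at most $C\int_t^T\sup_x|u_k-u_{k-1}|^2ds$. By (6.1),
$$e_k(t)\le C\int_t^T(e_k+e_{k-1})\,ds.$$
Gronwall's lemma gives $e_k(t)\le C\int_t^Te_{k-1}\,ds$. Since $e_0\le M^2$, the factorial bound follows.

Now let $\Pi'$ be the continuous-time interpolation of (2.2), with all coefficients frozen on each grid interval. It is an approximate solution, and
$$\begin{aligned}
\mathcal D&\le C\sum_n\int_{t_n}^{t_{n+1}}\big(h+\mathbb E|X'_s-X'_{t_n}|^2+\mathbb E|Y'_s-Y'_{t_n}|^2\big)ds\\
&\le Ch\Big(1+\mathbb E\sup|Y'|^2+\mathbb E\int_0^T(|Z'|^2+\|U'\|^2)ds\Big)\le Ch\big(1+\|\Pi'-\Pi\|^2_{[0,T]}\big).
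\end{aligned}$$
The last inequality uses Lemma 3.4(i). Insert this bound in (6.1) and absorb the last term for small $h$. By (3.1), $\mathbb E(|X_t-X_{t_n}|^2+|Y_t-Y_{t_n}|^2)\le Ch$ on $[t_n,t_{n+1}]$. Estimate (3.3) follows. ∎

**Proof of Theorem 3.2(i).** Add $\epsilon L'$ to the forward equation, where $0<\epsilon\le1$ and $L'$ is an independent symmetric pure jump process with Lévy measure $1_{|e|\le1}|e|^{-d-1/2}de$. By symmetry, the new marks can be assigned to either $E_1$ or $E_0$ without changing the equation.

- If they are assigned to $E_1$, the assumptions hold with order $1/2$. Theorem 3.1 gives a Lipschitz decoupling field $u_\epsilon$.
- If they are assigned to $E_0$, the assumptions hold with order $\alpha$ and a constant independent of $\epsilon$. Theorem 5.3 bounds $u_\epsilon$ uniformly for each Hölder exponent below $\gamma_\alpha$.

Along a subsequence, $u_\epsilon\to u$ locally uniformly, and $u$ inherits these bounds.

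Fix $(t,x)$, and let $X^\epsilon$ be the corresponding forward process. Its characteristics are bounded uniformly in $\epsilon$. By Aldous's criterion the laws are tight, and their limits have no fixed times of discontinuity. For $\varphi\in C_c^\infty$, the generators of $X^\epsilon$ applied to $\varphi$ converge boundedly and locally uniformly to the continuous function $\mathcal L^u\varphi$. The martingales $u_\epsilon(s,X^\epsilon_s)+\int_t^sf\,dr$ are uniformly bounded. Hence, under any limit law, both
$$\varphi(X_s)-\int_t^s\mathcal L^u\varphi(r,X_r)dr\qquad\text{and}\qquad u(s,X_s)+\int_t^sf(r,X_r,u(r,X_r))dr$$
are martingales. Every càdlàg solution of the martingale problem for $\mathcal L^u$ has the law of a weak solution of the associated stochastic equation [16]. So $u$ is a weak decoupling field. ∎

## 7. Examples at and below the critical order

Let $\alpha\le1/4$ and $\gamma=\gamma_\alpha$. Then $\gamma(1-\gamma)=\alpha$ and $\alpha<\gamma\le1/2$.

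### 7.1. A one-dimensional problem: proof of Theorem 3.2(ii)

Take $E=E_1=([-1,1]\setminus\{0\})\cup\{2\}$ and $\lambda=1_{|e|\le1}|e|^{-1-\alpha}de+\Lambda\delta_2$. Let $b=\sigma=f=0$ and $g(x)=\tanh(kx)$. Set $\beta=e$ for $|e|\le1$ and $\beta=\chi(y)$ for $e=2$, where $\chi$ is the projection onto $[-3,3]$. Both assumptions hold. Since $|Y|\le1$, this is the system (3.2).

Let $\mathsf P_s$ be the semigroup of $L$. Its generator is
$$\mathcal AF(x)=\int_0^1[F(x+e)+F(x-e)-2F(x)]e^{-1-\alpha}de .$$
The law of $L_s$ has a density $p_s$ that depends continuously on $s>0$ in $L^1$. We use two classical facts; see [20]. A symmetric Lévy process with unimodal Lévy density has unimodal laws. Convolutions of symmetric unimodal laws are symmetric unimodal.

Let $\mathcal K$ be the class of odd nondecreasing functions that are bounded by $1$ and concave on $\mathbb R_+$. Their derivatives are symmetric unimodal measures, so $\mathsf P_s$ preserves $\mathcal K$. Moreover, $p_s(x-z)\ge p_s(x+z)$ for $x,z\ge0$. So $\mathsf P_s$ preserves inequalities on $\mathbb R_+$ between odd functions.

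In reversed time, define
$$\mathcal Tv(s,\cdot)=e^{-\Lambda s}\mathsf P_sg+\Lambda\int_0^se^{-\Lambda(s-r)}\mathsf P_{s-r}\big[v(r,\cdot+v(r,\cdot))\big]dr .\tag{7.1}$$
Let $u$ be continuous with $|u|\le1$, and put $v(s,x)=u(T-s,x)$. The forward equation with $Y=u(\cdot,X)$ is uniquely solved from one jump of $N$ to the next. Condition on the first such jump. Then $\tilde v(s,x)=\mathbb Eg(X_T^{T-s,x})$ is the unique bounded solution of the linear equation obtained by putting $\tilde v$ in place of the left side and of the outer $v$ in (7.1). By the Markov property, $u$ is a weak decoupling field if and only if $\tilde v=v$, that is, $v=\mathcal Tv$.

*Step 1: a subsolution.* Put $a_0=e^{-4/\alpha}$ and $q_0=(a_0/4)^{1/\alpha}$. Let $\bar x$ be the projection of $x$ onto $[-1,1]$. For $0\le r\le q_0$ define
$$\varphi_r(x)=\bar x\,q^{\gamma-1},\qquad q=r+|\bar x|,$$
with $\varphi_0(0)=0$. On $(0,1)$ we have $\varphi_r'=(r+\gamma x)q^{\gamma-2}$ and $\varphi_r''=-(1-\gamma)(2r+\gamma x)q^{\gamma-3}$. Hence $\varphi_r\in\mathcal K$, and these functions are uniformly $\gamma$-Hölder. For $r>0$ we also have $|\varphi_r''|\le2r^{\gamma-2}$ almost everywhere on $(-1,1)$.

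Let $x>0$ and $e\in(0,1]$, and write $D(x)=\varphi_r(x+e)+\varphi_r(x-e)-2\varphi_r(x)$.

- Oddness and monotonicity give $D(x)\ge-2\varphi_r(x)$.
- If $e\le x$, concavity gives $D(x)\ge-(e/x)\varphi_r(x)$.
- If $x,e\le r$, then $D(0)=0$ and $|D'|\le4er^{\gamma-2}$ on $[0,x]$. So $|D(x)|\le8(e/r)\varphi_r(x)$.

In all cases $D(x)\ge-8\min\{1,e/\max(x,r)\}\varphi_r(x)$. Integration gives
$$\mathcal A\varphi_r(x)\ge-c_1q^{-\alpha}\varphi_r(x),\qquad c_1=\frac{16}{\alpha(1-\alpha)}.\tag{7.2}$$

Next let $a\in[a_0,1]$ and $q\le q_0$. The point $x'=a\varphi_r(x)$ satisfies $x'\le q^\gamma$ and $r+x'\le2q^\gamma$. Since $\gamma(1-\gamma)=\alpha$, we get $\varphi_r(x')\ge\frac12x'q^{-\alpha}$. Also $1\le\frac{a_0}4q^{-\alpha}$. Therefore
$$\varphi_r(x+a\varphi_r(x))-\varphi_r(x)\ge\tfrac{a_0}4\,q^{-\alpha}\varphi_r(x).\tag{7.3}$$
For $q>q_0$ the left side of (7.3) is nonnegative.

Choose $T=2s_*\le1$ so small that $c_2:=1/(\alpha s_*)\ge c_1q_0^{-\alpha}$ and $P(0<L_s<1)\ge1/3$ for $0<s\le T$. Set
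$$r(s)=q_0\big((1-s/s_*)^+\big)^{1/\alpha},\qquad\underline v(s,x)=e^{-2c_2s}\varphi_{r(s)}(x),\qquad\Lambda=\frac{4(c_1+c_2)}{a_0}.$$
The amplitude $e^{-2c_2s}$ stays in $[a_0,1]$ on $[0,T]$. Since $-r'=c_2q_0^\alpha r^{1-\alpha}$, for $x>0$ we have
$$\partial_s\underline v\le\big[-2c_2+c_2(q_0/q)^\alpha\big]\underline v .$$
Use (7.2) and the choice of $c_2$ when $q>q_0$. Use (7.2), (7.3) and the choice of $\Lambda$ when $q\le q_0$. In both cases,
$$\partial_s\underline v\le\mathcal A\underline v+\Lambda\big[\underline v(s,x+\underline v)-\underline v\big],\qquad x\ge0.$$
Because $\gamma>\alpha$, both $\partial_s\underline v$ and $\mathcal A\underline v$ are bounded and continuous, including where $r(s)=0$. Duhamel's formula therefore applies, as one sees by mollifying in $x$.

The function $\varphi_{q_0}$ is Lipschitz and its supremum is less than $1$. So we can choose $k$ with $g\ge\varphi_{q_0}$ on $\mathbb R_+$. Then $\underline v\le\mathcal T\underline v$ for $x\ge0$.

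*Step 2: a solution with a cusp.* The map $\mathcal T$ preserves functions with all time slices in $\mathcal K$, and it preserves their order on $\mathbb R_+$. Hence $\mathcal T^n\underline v$ increases on $\mathbb R_+$ to a function $v$ with slices in $\mathcal K$. Members of $\mathcal K$ are uniformly Lipschitz away from $0$, so we may pass to the limit in the composition. Thus $v=\mathcal Tv$. Formula (7.1) and the continuity of $p_s$ in $L^1$ show that $v$ is continuous. Moreover,
$$v(s,0)=0\quad(0\le s\le T),\qquad v(s,x)\ge a_0x^\gamma\quad(s_*\le s\le T,\ 0\le x\le1).\tag{7.4}$$

*Step 3: there is no other field.* We use the sliding method [6]. Let $\hat v$ be a continuous fixed point of $\mathcal T$ with $|\hat v|\le1$. For $0<\delta\le1$, the function $v^\delta(s,x)=v(s,x+\delta)$ solves the same equation with datum $g(\cdot+\delta)$.

Let $s_1$ be the largest time such that $\hat v\le v^\delta$ on $[0,s_1]\times\mathbb R$. Since $v^\delta$ is nondecreasing in $x$, (7.1) gives
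$$v^\delta(s_1,\cdot)-\hat v(s_1,\cdot)\ge e^{-\Lambda s_1}\mathsf P_{s_1}[g(\cdot+\delta)-g]>0.$$
Suppose $s_1<T$. By continuity, $\hat v\le v^\delta$ on $[0,s_2]\times[-3,3]$ for some $s_2>s_1$. For $|x|>3$, concavity shows that $v^\delta(s,\cdot)$ is $1$-Lipschitz on $[x-1,x+1]$. With $J(s)=\sup_x(\hat v-v^\delta)^+$, it follows that for all $x$ and all $s\le s_2$,
$$\hat v(s,x+\hat v(s,x))-v^\delta(s,x+v^\delta(s,x))\le2J(s).$$
Thus $J(s)\le2\Lambda\int_0^sJ\,dr$, and $J=0$ on $[0,s_2]$. This contradicts the choice of $s_1$.

Letting $\delta\to0$ gives $\hat v\le v$. Negative shifts give the reverse inequality. Together with (7.4), this proves (ii). ∎

### 7.2. A problem with two solutions: proof of Theorem 3.2(iii)

Keep $T,\Lambda,k$ and $v$ from Section 7.1. Add an atom of mass $1$ at $e=3$ to $\lambda|_{E_1}$. Let $y=(y_1,y_2)$ and $\psi(x)=\min\{1,(2-|x|)^+\}$. Keep $\beta=e$ for $|e|\le1$, and define
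$$\beta(x,y,2)=\chi(y_1),\qquad\beta(x,y,3)=\chi(y_2-x),\qquad g(x)=(\tanh kx,\,0),$$
$$f_1=-U_1(3),\qquad f_2=\psi(x)\chi\big(y_1+U_1(3)\big)-\Lambda U_2(2)-U_2(3).$$
Evaluation at an atom is a bounded functional on $L^2(\lambda)$, so Assumptions 1 and 2 hold.

Consider the equation
$$v_2(s,\cdot)=\int_0^s\mathsf P_{s-r}\big[\psi(\cdot)\,v(r,v_2(r,\cdot))\big]dr.\tag{7.5}$$
By (7.4), $v_2=0$ is a solution. To find another, put $\eta(s)=(a_0(s-s_*)^+/6)^2$. For $s\ge s_*$ we have $v(s,\eta(s))\ge a_0\eta(s)^{1/2}$. Also $\mathsf P_s1_{[-1,1]}\ge1/3$ on $[-1,1]$, and
$$\int_0^s\frac{a_0}3\,\eta(r)^{1/2}dr=\eta(s).$$
Hence $\eta(s)1_{[-1,1]}(x)$ is a subsolution of (7.5). The right side of (7.5) is monotone in $v_2$ and bounded by $T\le1$. Monotone iteration therefore gives a second solution with $v_2(T,0)\ge\eta(T)>0$. It is continuous by (7.5).

For either solution put $\mathbf v=(v,v_2)$. Solve the forward equation from $X_0=0$ with $Y_t=\mathbf v(T-t,X_t)$, successively between the finitely many jumps with marks $2$ or $3$. Define
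$$U_t(e)=\mathbf v\big(T-t,X_{t-}+\beta(X_{t-},Y_{t-},e)\big)-Y_{t-}.$$
By (7.1) and (7.5), $\mathbf v$ is a mild solution of $\partial_s\mathbf v=\mathcal A\mathbf v+F$, with the bounded continuous source
$$F=\big(\Lambda[v(s,x+v)-v],\ \psi(x)v(s,v_2)\big).$$
Mollify in $x$, apply Itô's formula, and pass to the limit by bounded convergence. This shows that
$$Y_t+\int_0^t\big[F(T-r,X_r)-\Lambda U_r(2)-U_r(3)\big]dr$$
is a bounded martingale. It is a function of $\mu$ alone. By martingale representation and comparison of jumps, it equals $Y_0+\int_0^t\int_EU\,d\tilde\mu$.

It remains to identify the driver along the solution. We have $F_1=\Lambda U_1(2)$. Where $\psi(X)\ne0$, we have $|Y_2-X|\le3$, and hence $Y_1+U_1(3)=v(T-t,Y_2)$. The integrand above is therefore exactly $f$, for almost every time.

Both choices of $v_2$ thus give solutions of (2.1), with $Z=0$, on the same stochastic basis. The second component of $Y_0$ is zero for one and positive for the other. ∎

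**Remark 7.1.** Estimate (3.3) also fails in this example. Once $Y_0,Z,U$ are prescribed, (2.1) is a forward Lipschitz system for $(X,Y)$. Approximating $U$ by adapted step processes shows that each of the two solutions is a limit of outputs of (2.2) whose loss tends to zero.

## 8. Concluding remarks

For FBSDEJs coupled through their jump sizes, nondegenerate jumps of order $\alpha\in(1/4,1)$ replace all smallness and monotonicity conditions. They give existence, uniqueness, convergence of the Markovian iteration and the a posteriori estimate for the deep FBSDE method. At $\alpha=1/4$ the supremum of the guaranteed Hölder exponents drops from $1$ to $1/2$, and uniqueness can be lost. The threshold concerns the whole class defined by Assumptions 1 and 2, and particular equations may behave better.

Our constants depend on the dimension, and Theorem 3.3 does not address whether training achieves a small loss. We have not decided whether the endpoint exponent $\gamma_\alpha$ is always attained, or whether uniqueness can fail for scalar $Y$ when $\alpha\le1/4$.

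## References

[1] N. Alibaud, J. Droniou, and J. Vovelle, *Occurrence and non-appearance of shocks in fractal Burgers equations*, J. Hyperbolic Differ. Equ., 4 (2007), pp. 479–499.

[2] F. Antonelli, *Backward-forward stochastic differential equations*, Ann. Appl. Probab., 3 (1993), pp. 777–793.

[3] G. Barles, R. Buckdahn, and E. Pardoux, *Backward stochastic differential equations and integral-partial differential equations*, Stoch. Stoch. Rep., 60 (1997), pp. 57–83.

[4] C. Bender and B. S. Flierl, *A deep BSDE method for a class of strongly coupled FBSDEs*, arXiv:2609.29285 (2026).

[5] C. Bender and J. Zhang, *Time discretization and Markovian iteration for coupled FBSDEs*, Ann. Appl. Probab., 18 (2008), pp. 143–177.

[6] H. Berestycki and L. Nirenberg, *On the method of moving planes and the sliding method*, Bol. Soc. Brasil. Mat., 22 (1991), pp. 1–37.

[7] A. Debussche and N. Fournier, *Existence of densities for stable-like driven SDE's with Hölder continuous coefficients*, J. Funct. Anal., 264 (2013), pp. 1757–1778.

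[8] F. Delarue, *On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case*, Stochastic Process. Appl., 99 (2002), pp. 209–286.

[9] W. E, J. Han, and A. Jentzen, *Deep learning-based numerical methods for high-dimensional parabolic partial differential equations and backward stochastic differential equations*, Commun. Math. Stat., 5 (2017), pp. 349–380.

[10] C. Feng and C. Garry, *A posteriori error estimates for fully coupled McKean–Vlasov FBSDEs with jumps*, arXiv:2611.17087 (2026).

[11] N. Fournier and J. Printems, *Absolute continuity for some one-dimensional processes*, Bernoulli, 16 (2010), pp. 343–360.

[12] M. Giaquinta and E. Giusti, *On the regularity of the minima of variational integrals*, Acta Math., 148 (1982), pp. 31–46.

[13] J. Han and J. Long, *Convergence of the deep BSDE method for coupled FBSDEs*, Probab. Uncertain. Quant. Risk, 5 (2020), pp. 1–33.

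[14] Y. Jiang and L. Xu, *A counterexample to integral Aleksandrov–Bakelman–Pucci estimates for a nonlocal operator*, arXiv:2610.16162 (2026).

[15] A. Kiselev, F. Nazarov, and R. Shterenberg, *Blow up and regularity for fractal Burgers equation*, Dyn. Partial Differ. Equ., 5 (2008), pp. 211–240.

[16] T. G. Kurtz, *Equivalence of stochastic equations and martingale problems*, in Stochastic Analysis 2010, Springer, 2011, pp. 113–130.

[17] J. Li and Q. Wei, *$L^p$ estimates for fully coupled FBSDEs with jumps*, Stochastic Process. Appl., 124 (2014), pp. 1582–1611.

[18] J. Ma, P. Protter, and J. Yong, *Solving forward-backward stochastic differential equations explicitly: a four step scheme*, Probab. Theory Related Fields, 98 (1994), pp. 339–359.

[19] J. Ma, Z. Wu, D. Zhang, and J. Zhang, *On well-posedness of forward-backward SDEs: a unified approach*, Ann. Appl. Probab., 25 (2015), pp. 2168–2214.

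[20] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press, 1999.

[21] E. Shamarova and R. Sá Pereira, *Forward-backward SDEs with jumps and classical solutions to nonlocal quasilinear parabolic PDEs*, Stochastic Process. Appl., 130 (2020), pp. 3865–3894.

[22] J. L. Vázquez, A. de Pablo, F. Quirós, and A. Rodríguez, *Classical solutions and higher regularity for nonlinear fractional diffusion equations*, J. Eur. Math. Soc., 19 (2017), pp. 1949–1975.

[23] W. Wang, J. Wang, J. Li, F. Gao, and Y. Fu, *Deep learning numerical methods for high-dimensional fully nonlinear PIDEs and coupled FBSDEs with jumps*, arXiv:2301.12895 (2023).

[24] Z. Wu, *Fully coupled FBSDE with Brownian motion and Poisson process in stopping time duration*, J. Aust. Math. Soc., 74 (2003), pp. 249–266.

[25] X. Zhang, *Stochastic functional differential equations driven by Lévy processes and quasi-linear partial integro-differential equations*, Ann. Appl. Probab., 22 (2012), pp. 2505–2538.
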